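# No semidefinite program affine in the weights approximates discounted stochastic LQR over stabilizing gains within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a lower bound for semidefinite programming (SDP) formulations of the discounted stochastic linear quadratic regulation problem over mean square stabilizing static gains. We construct one system, with 105 states, 32 inputs and a scalar multiplicative noise, that has the following property for every discount factor in $(0,1)$. Suppose that the weighting matrix $W$ enters an SDP of size $s$ affinely, and that the value of the SDP approximates the optimal cost within a factor $\kappa$ whenever $I\preceq W\preceq\chi I$. Then $\kappa\ge\gamma_0 2^{-C_*s^2}\chi^{1/25}$, with positive constants independent of $s$ and $\chi$. Hence no such SDP, however large, has a finite approximation ratio over all positive definite weights. In contrast, a small SDP has a finite, system-dependent ratio for every stabilizable system that has no multiplicative noise and whose eigenvalues on the unit circle are semisimple.

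## 1 Introduction

Linear quadratic regulation (LQR) is a standard example of a nonconvex design problem with a convex reformulation. Stochastic LQR was treated by semidefinite programming (SDP) in Yao, Zhang and Zhou (2001). Duality was later used to connect LQR with Q-learning (Lee & Hu, 2019; Farjadnasab & Babazadeh, 2022).

Guo, Jiang and Zhang (2025) carried this approach over to systems with multiplicative and additive noises. Their problem is to minimize a *discounted* cost over the *mean square stabilizing* gains. They propose a single SDP, in a model-based and a data-driven version, in which the weights appear affinely. The model-based program returns the solution of a discounted Riccati equation. This gives the optimal cost when the Riccati gain is stabilizing, and their proofs invoke a lower bound on the discount factor.

Some such condition is needed, since a discounted optimal gain may fail to stabilize (Postoyan, Buşoniu, Nešić & Daafouz, 2017). For deterministic systems, de Brusse et al. (2025) address this with linear matrix inequality (LMI) designs of stabilizing near-optimal gains, and they list the quantification of the loss as future work. One may therefore hope that more variables and more LMIs would extend the method of Guo et al. to all discount factors and weights, at least up to a constant factor. We show that they cannot.

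The closest lower bounds come from convex algebraic geometry. Scheiderer (2018) found convex semialgebraic sets that are not projections of LMI sets. Fawzi (2021) simplified the argument and applied it to separable quantum states. These theorems concern exact representations. The size bounds for approximation in Lee, Raghavendra and Steurer (2015) and Gharibian, Hecht and Rudolph (2026) are driven by a growing dimension. Obstructions to LMI reformulations in control are also studied in the preprint "When can a control problem be turned into an LMI?" (2027), whose setting includes a common gain for several plants. Here the dimension is fixed, there is one plant, and the gain is unstructured.

The contributions of this paper are the following.

1) An explicit system is constructed on which every SDP that is affine in the weights has an unbounded approximation ratio for the optimal cost.

2) The failure is quantified. On weights $I\preceq W\preceq\chi I$, an SDP of size $s$ loses a factor of at least $\gamma_02^{-C_*s^2}\chi^{1/25}$. The size affects only the constant in front of the power of $\chi$.

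3) The multiplicative noise is shown to be responsible. Without it, a standard LMI design has a finite ratio for each stabilizable system whose unit-modulus eigenvalues are semisimple. This includes the noise-free part of the example.

The lower bound has the following features.

- It uses no complexity-theoretic assumption.
- The same system works for every discount factor in $(0,1)$.
- The SDP may depend arbitrarily on the system, the discount factor, $\chi$ and any collected data.

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm, $\rho$ the spectral radius, $\oplus$ the direct sum and $\operatorname{col}$ vertical stacking. $\mathcal S^s$ is the space of real symmetric $s\times s$ matrices. $\mathcal P_{ijk}$ is the space of real polynomials in three variables whose degrees in those variables are at most $i,j,k$. A polynomial is identified with its vector of monomial coefficients, constant term first, and $\langle\cdot,\cdot\rangle$ is the inner product of such vectors.

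## 2 Problem formulation and preliminaries

We study the system
$$x_{k+1}=Ax_k+Bu_k+(A_1x_k+B_1u_k)v_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The variables $x_0$, $v_k$, $w_k$ are mutually independent. The scalars $v_k$ are identically distributed with mean zero and variance $\sigma>0$. The vectors $w_k$ are identically distributed with mean zero and covariance $\Sigma\succ0$. Finally, $X_0=\mathbb E[x_0x_0^\top]\succ0$.

For a gain $L$, put $\bar L=\operatorname{col}(I_n,L)$ and
$$D_0=A+BL,\qquad D_1=\sqrt\sigma\,(A_1+B_1L),\qquad \mathcal T_L(X)=D_0XD_0^\top+D_1XD_1^\top .$$
The set of mean square stabilizing gains is $\mathcal L=\{L:\rho(\mathcal T_L)<1\}$.

Fix a discount factor $\alpha\in(0,1)$. A *weight* is a matrix $W=Q\oplus R\succ0$, and $\mathcal W_\chi$ is the set of weights with $I\preceq W\preceq\chi I$. Let $\Xi=X_0+\frac{\alpha}{1-\alpha}\Sigma$. If $\alpha\rho(\mathcal T_L)<1$, summing the second-moment recursion gives the discounted cost of $u_k=Lx_k$:
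$$J(L;W)=\operatorname{Tr}(W\bar LX_L\bar L^\top),\qquad X_L=\sum_{k\ge0}\alpha^k\mathcal T_L^k(\Xi)\succeq\Xi . \tag{2}$$

**Problem 1** (Stochastic LQR problem; Guo et al., 2025, Problem 1). Determine $J^*(W)=\inf_{L\in\mathcal L}J(L;W)$.

**Definition 1.** An *SDP model of size $s\ge1$* is a function
$$\hat J(W)=\sup\{t:\ (W,t,\zeta)\in\mathcal H,\ \mathcal A(W,t,\zeta)\succeq0\ \text{ for some }\zeta\}.$$
Here $\zeta$ is a vector of any finite length, $\mathcal H$ is an affine subspace, and $\mathcal A$ is an affine map into $\mathcal S^s$. The model has *ratio* $\kappa\ge1$ on a set of weights if $J^*/\kappa\le\hat J\le J^*$ on that set.

**Remark 1.** Problem 4 of Guo et al. (2025), with the objective $\operatorname{Tr}(\Xi M)$ of their Problem 3, is an SDP model. So is their Problem 5, for each data set.

Designs that minimize $\operatorname{Tr}(WS)$ over a fixed nonempty projection of an LMI set of size $s$ are also covered. Restrict the LMI to the affine hull of its feasible set and delete the common kernel. It becomes strictly feasible, and its dual is a model of size at most $s+1$ with the same value. Upper estimates $J^*\le\hat J\le\kappa J^*$ reduce to Definition 1 on dividing $t$ by $\kappa$.

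**Remark 2.** The Riccati value is exact when $(1-\alpha)\chi$ is small, by a known argument (cf. Postoyan et al., 2017). Let $P^*$ and $L^*$ be the discounted Riccati matrix and gain. Let $P_0$ be the undiscounted cost matrix of some gain in $\mathcal L$ for $W=I$. On $\mathcal W_\chi$ we have $P^*\preceq\chi P_0$. With $\mathcal T'$ denoting the adjoint,
$$\alpha\big(P^*-\mathcal T'_{L^*}(P^*)\big)=Q+L^{*\top}RL^*-(1-\alpha)P^* .$$
Hence $L^*\in\mathcal L$ if $(1-\alpha)\chi\lambda_{\max}(P_0)<1$. On the other hand, $A=2$, $B=Q=R=1$, $A_1=B_1=0$ and $\alpha=1/6$ give $A+BL^*=3/2$.

Two lemmas will be needed.

**Lemma 1** (Milnor, 1964, Theorem 2). The common zero set in $\mathbb R^d$ of finitely many real polynomials of degree at most $k$ has at most $k(2k-1)^{d-1}$ connected components.

The second lemma concerns four polynomials in $\mathcal P_{111}$:
$$g_1=z_1z_2z_3,\quad g_2=\tfrac12(1+z_2)(1-z_3),\quad g_3=\tfrac12(1+z_3)(1-z_1),\quad g_4=\tfrac12(1+z_1)(1-z_2).$$
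Put $\Gamma=\sum_kg_k^2$. The $g_k$ form the "Shifts" unextendible product basis of Bennett et al. (1999), and the functional in (i) comes from their bound entangled state. Part (ii) is an instance of the Sylvester-type maps of Sturmfels and Zelevinsky (1994).

**Lemma 2.**

(i) There is a linear functional $\Lambda$ on $\mathcal P_{222}$ with $\Lambda(\Gamma)=0$, $\Lambda(1)=1/4$, and $\Lambda(\varphi^2)\ge0$ for all $\varphi\in\mathcal P_{111}$.

(ii) The map $(\pi_1,\dots,\pi_4)\mapsto\sum_k\pi_kg_k$ is a bijection from $(\mathcal P_{012})^4$ onto $\mathcal P_{123}$.

*Proof.* (i) To a univariate polynomial $\phi_0+\phi_1z$, associate the functional with values $\phi_0^2,\phi_0\phi_1,\phi_1^2$ on $1,z,z^2$. For a product $\phi$ of three such polynomials, one in each variable, let $\Lambda_\phi$ be the tensor product of the three functionals. Checking on monomials gives
$$\Lambda_\phi(\varphi\varphi')=\langle\phi,\varphi\rangle\langle\phi,\varphi'\rangle\qquad(\varphi,\varphi'\in\mathcal P_{111}).$$
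Set $\Lambda=\sum_\mu\Lambda_\mu-\sum_k\Lambda_{g_k}$, where $\mu$ runs over the eight monomials of $\mathcal P_{111}$. Then $\Lambda(\varphi^2)=|\varphi|^2-\sum_k\langle g_k,\varphi\rangle^2$. The $g_k$ are orthonormal with constant terms $0,\frac12,\frac12,\frac12$, so all three assertions follow.

(ii) Write $g_k=g_{k1}(z_1)g_{k2}(z_2)g_{k3}(z_3)$. In each variable the four factors are, up to scale, $1,z,1+z,1-z$, and so they are pairwise linearly independent. Given $d+1$ pairwise independent affine polynomials in one variable, the products of $d$ of them form a basis of the polynomials of degree at most $d$. This is seen by homogenizing and evaluating at their zeros.

For each ordering $(i,j,k,l)$ of $\{1,2,3,4\}$, the product
$$g_{k1}\cdot(g_{k2}g_{l2})\cdot(g_{j3}g_{k3}g_{l3})=g_k\cdot(g_{l2}g_{j3}g_{l3})$$
lies in the range of the map. Apply the basis property in $z_1$ with $i,j$ fixed, then in $z_2$ with $i$ fixed, and then in $z_3$. It follows that these products span $\mathcal P_{123}$. Both spaces have dimension 24. ∎

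## 3 Construction of the example

### 3.1 The system and a family of gains

Let $\psi(y)\in\mathbb R^8$ and $\ell(y)\in\mathbb R^{24}$ list the monomials of $\mathcal P_{111}$ and $\mathcal P_{123}$ evaluated at $y\in\mathbb R^3$. Let $\mu_1,\dots,\mu_6$ be the monomials of $\mathcal P_{012}$. Define the zero-one matrices $M_j\in\mathbb R^{8\times24}$ by
$$\langle\varphi,M_jp\rangle=\langle\mu_j\varphi,p\rangle\qquad(\varphi\in\mathcal P_{111},\ p\in\mathbb R^{24}). \tag{3}$$
Thus $M_j\ell(y)=\mu_j(y)\psi(y)$.

The state consists of $\xi\in\mathbb R$, $p\in\mathbb R^{24}$ and $h^0,\dots,h^6,r,q,f\in\mathbb R^8$. The input consists of $a\in\mathbb R^{23}$, $b\in\mathbb R^8$ and $c\in\mathbb R$. Hence $n=105$ and $m=32$. Write $\nu=v_k/\sqrt\sigma$ and $e=q-b$. With the additive noise omitted from the display, the dynamics are
$$\begin{aligned}
\xi^+&=\xi+c+\nu f^1, & p^+&=\operatorname{col}(\xi,a),\\
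(h^j)^+&=h^{j+1}+\nu M_jp\quad(0\le j\le6),\qquad & r^+&=\nu h^0,\\
(f^i)^+&=f^{i+1}+\nu e^i\quad(1\le i\le8), & q^+&=\nu r.
\end{aligned} \tag{4}$$
Here $f^i,e^i$ are the coordinates of $f,e$, and $M_0=0$, $h^7=0$, $f^9=0$. This is a system of the form (1), and all entries of $A,B,\sqrt\sigma A_1,\sqrt\sigma B_1$ lie in $\{0,\pm1\}$.

The mode $\xi$ is marginally stable, and the error $e$ is fed into it as noise. When the damping input $c$ is expensive, $b$ must therefore reproduce $q$ almost exactly. The two consecutive multiplications by $\nu$ make $q$ uncorrelated with $p$, $h^j$ and $r$. A static gain can then reproduce $q$ only by reading $q$ itself.

For $y\in\mathbb R^3$, let $L_y$ be the gain given by
$$\operatorname{col}(\xi,a)=\xi\,\ell(y),\qquad b=\frac{\psi(y)\psi(y)^\top}{|\psi(y)|^2}\,q,\qquad c=0 .$$

**Proposition 1.** System (4) is mean square stabilizable, and $J^*(W)\le J(L_y;W)$ for all $y$ and all weights $W$. There is an absolute constant $k_0$ such that $|\psi(y)|^{2k_0}J(L_y;W)$ is a polynomial in $y$ whose degree is bounded by an absolute constant.

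*Proof.* Modify $L_y$ by taking $c=-\delta\xi$ with $0\le\delta\le1$. Split $p$ into its components parallel and orthogonal to $\ell(y)$. Split $h^j,r,q$ in the same way with respect to $\psi(y)$. Order the components as
$$p_\perp,\ h^6_\perp,\dots,h^0_\perp,\ r_\perp,\ q_\perp,\ f^8,\dots,f^1,\ \xi,\ p_\parallel,\ h^6_\parallel,\dots,h^0_\parallel,\ r_\parallel,\ q_\parallel .$$
We have $e=q_\perp$, and $M_j\ell(y)$ is parallel to $\psi(y)$. So each component is driven only by earlier ones, apart from the term $(1-\delta)\xi$ in $\xi^+$.

Thus $D_0$ and $D_1$ are simultaneously triangular. One eigenvalue of $D_0\otimes D_0+D_1\otimes D_1$ is $(1-\delta)^2$, and all the others are zero. The modified gain belongs to $\mathcal L$ for $\delta>0$. Since $\alpha<1$, its cost tends to $J(L_y;W)$ as $\delta\to0$.

Finally, $|\psi(y)|^2L_y$ is polynomial in $y$, and $\det(I-\alpha\mathcal T_{L_y})=1-\alpha$. The last assertion follows from (2) and Cramer's rule. ∎

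### 3.2 A constraint on all stabilizing gains

Let $L_b$ and $L_c$ denote the rows of $L$ that produce $b$ and $c$. In this subsection, $C$ denotes absolute constants that may change from line to line.

**Proposition 2.** There is an absolute constant $\tau_0>0$ with the following property. Suppose that $G\in\mathbb R^{4\times8}$ and $\gamma\in(0,1]$ satisfy
$$\sum_{j=1}^6|G'M_jp|^2\ge\gamma^2|p|^2\qquad\text{for all }p\in\mathbb R^{24}\text{ and all }G'\text{ with }|G'-G|\le1. \tag{5}$$
Put $\tau=\tau_0\gamma^2/(1+|G|)^2$. Then every $L\in\mathcal L$ for system (4) has $|GL_b|>1$ or $|L_c|>\tau$.

*Proof.* Suppose that $L\in\mathcal L$, $|GL_b|\le1$ and $|L_c|\le\tau$. Let $x(\emptyset)$ be the state with $\xi=1$ and all other components zero. For each finite binary word $\omega$, define
$$x(\omega0)=D_0x(\omega),\qquad x(\omega1)=D_1x(\omega),\qquad u(\omega)=Lx(\omega).$$
Thus the letter 0 selects the terms of (4) without $\nu$, and the letter 1 selects the coefficients of $\nu$. For a function $\varphi$ of words, put $\|\varphi\|^2=\sum_\omega|\varphi(\omega)|^2$. Stability gives
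$$\|x\|^2=\sum_{k\ge0}\operatorname{Tr}\mathcal T_L^k\big(x(\emptyset)x(\emptyset)^\top\big)<\infty .$$

Split each sum according to the last letter. For every matrix $G'$ with eight columns, (4) yields
$$\|G'h^j\|^2=\sum_{l\ge j}\|G'M_lp\|^2,\qquad \|G'q\|=\|G'r\|=\|G'h^0\|,\qquad \|f^i\|^2=\sum_{l\ge i}\|e^l\|^2. \tag{6}$$
Also $1\le\|\xi\|\le\|p\|$, because the first coordinate of $p(\omega0)$ is $\xi(\omega)$. Therefore $\|x\|^2\le C(\|p\|^2+\|e\|^2)$.

The equation for $\xi$ gives $\|\xi\|^2=1+\|\xi+c\|^2+\|e\|^2$. Hence
$$\|e\|^2\le2\|\xi\|\,\|c\|\le2\tau\|x\|^2\le C\tau(\|p\|^2+\|e\|^2).$$
Since $\tau\le\tau_0$, a small enough $\tau_0$ ensures
$$\|e\|\le C\sqrt\tau\,\|p\|. \tag{7}$$

Now consider the words that end in $11$. The component $q$ vanishes on all other words. On these words,
$$p(\omega11)=0,\qquad h^j(\omega11)=M_jp(\omega1)=0,\qquad r(\omega11)=h^0(\omega1)=0,\qquad \xi(\omega11)=f^1(\omega1).$$
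Let $\tilde x$ be $x$ with $q$ replaced by zero. By (6), the restriction of $\tilde x$ to these words has norm at most $C\|e\|$.

Let $L_{bq}$ be the block of $L_b$ acting on $q$, and put $G'=G-GL_{bq}$. Then $|G'-G|\le1$ and $G'q=Ge+GL_b\tilde x$. Restrict this identity to the words ending in $11$ and use (5)–(7):
$$\gamma\|p\|\le\|G'q\|\le C(1+|G|)\|e\|\le C\sqrt{\tau_0}\,\gamma\|p\| .$$
For small $\tau_0$ this contradicts $1\le\|p\|<\infty$. ∎

### 3.3 The test weights

Let $N\ge1$ and $o\in[0,1]^3$. Let $G_o\in\mathbb R^{4\times8}$ have as its rows the coefficient vectors, in the variable $y$, of $C_0\,g_k(N(y-o))$. Define
$$W_o=I_{137}+N\big(0_{128\times128}\oplus G_o^\top G_o\oplus C_1N^{24}\big). \tag{8}$$
The last two blocks weight $b$ and $c$. In particular, $Q=I$.

**Proposition 3.** There are absolute constants $C_0,C_1,C_2$ such that, for all $N\ge1$ and $o\in[0,1]^3$,
$$I\preceq W_o\preceq C_2N^{25}I,\qquad J^*(W_o)\ge N\lambda_{\min}(\Xi), \tag{9}$$
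$$J(L_y;W_o)=J(L_y;I)+N\eta(y)\,\Gamma(N(y-o)). \tag{10}$$
Here $\eta$ is a smooth function on $\mathbb R^3$ that depends only on $\alpha$ and $\Xi$.

*Proof.* Let $|G'-G_o|\le1$, and view the rows of $G'$ as polynomials $g_k'(y)$. The substitution $y=o+z/N$ increases coefficient norms on $\mathcal P_{123}$ by at most an absolute factor. Hence $g_k'(o+z/N)/C_0$ is within $C/C_0$ of $g_k(z)$. Fix $C_0$ so large that the map of Lemma 2(ii) stays invertible, with a uniformly bounded inverse, under all such perturbations.

Every unit vector $\varphi\in\mathcal P_{123}$ can then be written as $\sum_k\pi_kg_k'$, where the $\pi_k\in\mathcal P_{012}$ have coefficients at most $C$ in the variable $z$. Their total degree is at most three, so their coefficients in $y$ are at most $CN^3$.

By (3), the entries of $G'M_jp$ are $\langle\mu_jg_k',p\rangle$. Taking $\varphi=p/|p|$ and applying the Cauchy–Schwarz inequality gives
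$$|p|=\sum_k\langle\pi_kg_k',p\rangle\le CN^3\Big(\sum_j|G'M_jp|^2\Big)^{1/2}.$$
So (5) holds with $\gamma=N^{-3}/C$. Since $|G_o|\le CN^3$, Proposition 2 applies with $\tau\ge N^{-12}/C$. Choose $C_1$ so that $C_1N^{24}\tau^2\ge1$. For $L\in\mathcal L$, (2) now gives
$$J(L;W_o)\ge N\lambda_{\min}(\Xi)\big(|G_oL_b|^2+C_1N^{24}|L_c|^2\big)\ge N\lambda_{\min}(\Xi).$$
Together with $|G_o|\le CN^3$, this proves (9).

Let $X_{qq}(y)$ be the $q$-block of $X_{L_y}$. We have $|G_o\psi(y)|^2=C_0^2\,\Gamma(N(y-o))$. Substituting $L_y$ into (2) therefore gives (10), with $\eta=C_0^2\,\psi^\top X_{qq}\psi/|\psi|^4$. ∎

## 4 Lower bound for SDP models

**Theorem 1.** Consider system (4) under Assumption 1, with any $\alpha\in(0,1)$. There are an absolute constant $C_*$ and a constant $\gamma_0>0$, depending only on $\alpha$ and $\Xi$, such that the following holds for all $\chi\ge1$. If an SDP model of size $s$ has ratio $\kappa$ on $\mathcal W_\chi$, then
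$$\kappa\ \ge\ \gamma_0\,2^{-C_*s^2}\,\chi^{1/25}.$$

*Proof.* Let $N$ be the largest integer with $C_2N^{25}\le\chi$. If $N<2$, the claim follows from $\kappa\ge1$ by taking $\gamma_0$ small. So assume $N\ge2$. Below, $C$ denotes constants that depend only on $\alpha$ and $\Xi$, and the constants in $2^{O(s^2)}$ are absolute.

Consider the grid $\{0,1/N,\dots,1\}^3$, and let $o$ range over its $(N-1)^3$ interior points. By (9), $W_o\in\mathcal W_\chi$, and the model has a feasible point $(W_o,t_o,\zeta_o)$ with
$$t_o\ge\frac{N\lambda_{\min}(\Xi)}{2\kappa}. \tag{11}$$
Define $F_o(y)=J(L_y;W_o)-t_o+1$. We show in four steps that $t_o\le C\,2^{O(s^2)}$ for some $o$.

**Step 1: A common factorization of the functions $F_o$.**

Put $\mathcal A_1=\mathcal A\oplus(W-I)\oplus(\chi I-W)$. Choose $\beta$ larger than $\operatorname{Tr}\mathcal A_1$ at all the chosen points. Let $U_o\succeq0$ be the value of $\mathcal A_1\oplus(\beta-\operatorname{Tr}\mathcal A_1)$ at $(W_o,t_o,\zeta_o)$.

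Delete the common kernel of the $U_o$. They then have size $\bar s\le s+275$ and trace $\beta$, and their sum is positive definite. Let $\mathcal E$ be their linear span.

Suppose that real numbers $\theta_o$ satisfy $\sum_o\theta_o=1$ and $\sum_o\theta_oU_o\succeq0$. The corresponding affine combination $(W,t,\zeta)$ of the chosen points is feasible, and $W\in\mathcal W_\chi$. By Proposition 1,
$$t\le\hat J(W)\le J^*(W)\le J(L_y;W).$$
Since $J(L_y;\cdot)$ is linear, this means
$$\sum_o\theta_oF_o(y)\ge1\qquad\text{for all }y\in\mathbb R^3. \tag{12}$$

If $\sum_o\theta'_oU_o=0$, then taking traces gives $\sum_o\theta'_o=0$. Any real multiple of $\theta'$ can therefore be added to $\theta$ in (12), which forces $\sum_o\theta'_oF_o(y)=0$. Consequently $\lambda_y(U_o)=F_o(y)$ defines a linear functional $\lambda_y$ on $\mathcal E$. By (12), $\lambda_y(Y)\ge\operatorname{Tr}(Y)/\beta$ for every positive semidefinite $Y\in\mathcal E$.

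It follows that the strictly convex function $\lambda_y(Y)-\log\det Y$ has a unique minimizer $Y(y)$ on the positive definite part of $\mathcal E$. It is characterized by the equations $\operatorname{Tr}(Y^{-1}U_o)=F_o(y)$ for all $o$. With $V(y)=Y(y)^{-1/2}$, we obtain
$$F_o(y)=|U_o^{1/2}V(y)|^2. \tag{13}$$
Moreover, $V(y)$ is the only matrix $V$ for which there are $\bar s\times\bar s$ matrices $Z$ and $Y$ with
$$Y\in\mathcal E,\qquad V=ZZ^\top,\qquad V^2Y=I,\qquad \operatorname{Tr}(V^2U_o)=F_o(y)\ \text{ for all }o. \tag{14}$$
Multiply the last equations by $|\psi(y)|^{2k_0}\ge1$. By Proposition 1, (14) becomes a polynomial system in $(y,V,Z,Y)$ whose degrees are bounded by an absolute constant.

**Step 2: Second differences along one grid line.**

Fix an axis-parallel line of the grid. Parametrize it by $k\in\mathbb R$ so that the grid points are $k=0,\dots,N$. Write $\Delta\phi(k)=\phi(k-1)-2\phi(k)+\phi(k+1)$.

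Let $\phi(k)$ be a real linear functional of $V(k)$. The set $\{k\in\mathbb R:\Delta\phi(k)\ge0\}$ is the projection of an algebraic set in $9\bar s^2+2$ variables. That set is defined by three copies of (14) and one equation saying that $\Delta\phi(k)$ is a square. By Lemma 1, the projection has at most $2^{O(s^2)}$ components. Hence $\{1,\dots,N-1\}$ splits into at most $K=2^{O(s^2)}$ runs of consecutive integers, on each of which $\Delta\phi\ge0$ or $\Delta\phi\le0$.

Suppose also that $|\phi|\le1$ at the grid points. On a run $\{k_1,\dots,k_2\}$, put $d_k=\min(k-k_1+1,\ k_2+1-k)$. If $\tilde\phi$ is the piecewise linear interpolant of the grid values, then
$$\sum_{k=k_1}^{k_2}d_k\Delta\phi(k)=\phi(k_1-1)+\phi(k_2+1)-2\tilde\phi\big(\tfrac{k_1+k_2}2\big).$$
So $\sum d_k|\Delta\phi(k)|\le4$. Since $\sum d_k^{-1/2}\le4\sqrt N$, Hölder's inequality gives
$$\sum_{k=k_1}^{k_2}|\Delta\phi(k)|^{1/3}\le\Big(\sum d_k|\Delta\phi(k)|\Big)^{1/3}\Big(\sum d_k^{-1/2}\Big)^{2/3}\le4N^{1/3}. \tag{15}$$

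Among $V(0),\dots,V(N)$, choose a basis $V(l_1),\dots,V(l_d)$ of their span with maximal volume. Here $d\le\bar s^2$. By Cramer's rule,
$$V(k)=\sum_j\phi_j(k)V(l_j),\qquad|\phi_j(k)|\le1\qquad(k=0,\dots,N),$$
where each $\phi_j(k)$ is a fixed linear functional of $V(k)$. Put $\varepsilon(k)=\sum_j|\Delta\phi_j(k)|$. For every matrix $U$ and $1\le k\le N-1$,
$$|\Delta(UV)(k)|\le\varepsilon(k)\max_{l=0,\dots,N}|UV(l)|. \tag{16}$$
Summing (15) over the runs and over $j$ gives
$$\sum_{k=1}^{N-1}\varepsilon(k)^{1/3}\le4\bar s^2KN^{1/3}. \tag{17}$$

**Step 3: Choice of the point $o$.**

Each interior point $o$ has a stencil $o+N^{-1}\{-1,0,1\}^3$, which contains 27 axis-parallel triples of consecutive grid points. Step 2 assigns a number $\varepsilon$ to each triple.

There are $3(N+1)^2$ grid lines, and each triple lies in at most nine stencils. By (17), there is an $o$ for which the sum of $\varepsilon^{1/3}$ over the triples of its stencil is at most
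$$\frac{108\,\bar s^2K(N+1)^2N^{1/3}}{(N-1)^3}.$$
Fix this $o$. All 27 triples then satisfy $\varepsilon\le\Theta N^{-2}$, where $1\le\Theta=2^{O(s^2)}$.

**Step 4: Bound on $t_o$.**

Put $\Phi(z)=U_o^{1/2}V(o+z/N)$. By (10), (13) and $t_o\ge0$, we have $|\Phi|^2\le CN$ on the stencil. Along a grid line through the stencil only one coordinate of $z$ is large, so $\Gamma(z)\le CN^2$ and $|\Phi|^2\le CN^3$. By (16), all 27 second differences of $\Phi$ in the stencil have norm at most $C\Theta N^{-1/2}$.

Let $E_i$ act on functions on $\{-1,0,1\}^3$ by replacing each value at $z_i=0$ with the average of its two neighbors in direction $i$. Then $\Psi=E_1E_2E_3\Phi$ is the restriction of a matrix polynomial with entries in $\mathcal P_{111}$. Each $E_i$ is a contraction in the maximum norm, and
$$I-E_1E_2E_3=(I-E_1)+E_1(I-E_2)+E_1E_2(I-E_3).$$
Each value of $(I-E_i)\Phi$ is zero or $-\frac12$ times a second difference. So $|\Phi-\Psi|\le C\Theta N^{-1/2}$ on the stencil, and there
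$$\big|\,|\Psi|^2-|\Phi|^2\big|\le C\Theta^2 .$$

On $[0,1]^3$, the function $J(L_y;I)$ is bounded and $\eta$ is Lipschitz. Thus (10) and (13) give
$$\Big|\,|\Psi(z)|^2-N\eta(o)\Gamma(z)+t_o\Big|\le C\Theta^2\qquad\text{for }z\in\{-1,0,1\}^3 .$$
The expression inside the absolute value belongs to $\mathcal P_{222}$. By Lagrange interpolation, $\Lambda$ is a fixed linear combination of the evaluations at these 27 points. Lemma 2(i) therefore yields
$$0\le\Lambda(|\Psi|^2)\le-\frac{t_o}4+C\Theta^2 .$$
With (11), this gives $\kappa\ge N/(C\Theta^2)$. Finally, $N\ge\frac12(\chi/C_2)^{1/25}$. ∎

**Corollary 1.** The following hold for system (4) under Assumption 1, for every $\alpha\in(0,1)$.

(i) No SDP model has a finite ratio on the set of all weights.

(ii) An SDP model with ratio $\chi^{1/26}$ on $\mathcal W_\chi$ has size $\Omega(\sqrt{\log\chi})$ as $\chi\to\infty$.

(iii) The closed convex hull of the discounted second-moment matrices $\{\bar LX_L\bar L^\top:L\in\mathcal L\}$ is not a projection of an LMI set.

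*Proof.* For (i), let $\chi\to\infty$ in Theorem 1. For (ii), take logarithms. If (iii) failed, Remark 1 would give a model of ratio one, contrary to (i). ∎

**Remark 3.** The passage from an SDP to a factorization such as (13) goes back to Gouveia, Parrilo and Thomas (2013). Rescaling a polynomial around a point where the factors are smooth is the idea of Scheiderer (2018), in the form given by Fawzi (2021). Bounding the algebraic complexity of optimality conditions in terms of the size of the SDP follows Fawzi and Safey El Din (2018).

Two further ingredients give the trade-off between size and ratio. The averaging in Steps 2 and 3 replaces generic smoothness by an explicit estimate. The identity $\Lambda(\Gamma)=0$ removes the entire term of order $N$ in (10), which makes the gap unbounded.

**Remark 4.** Remark 5 of Guo et al. (2025) allows several noise channels. With 14 independent normalized channels $\nu^i$, nine states suffice:
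$$\xi^+=\xi+c+\sum_{i=1}^8\nu^i(q-b)^i,\qquad q^+=\sum_{j=1}^6\nu^{8+j}M_j\operatorname{col}(\xi,a).$$
Proposition 1 holds with the order $q_\perp,\xi,q_\parallel$. In Proposition 2, put $p=\operatorname{col}(\xi,a)$ and use words over $\{0,\dots,14\}$. Then $\|G'q\|^2=\sum_j\|G'M_jp\|^2$, and the balance for $\xi$ is unchanged. The component $q$ is supported on the words ending in $9,\dots,14$, where $\xi$ vanishes. The remaining arguments change only in the matrix dimensions, so Theorem 1 also holds for this system.

**Remark 5.** The constant model $\hat J=J^*(I)$ has ratio $\chi$ on $\mathcal W_\chi$. Thus the best exponent in Theorem 1 lies between $1/25$ and $1$.

The theorem concerns the value of one SDP in the sense of Definition 1. It does not cover general nonlinear dependence on $W$, sequences of SDPs, or gains extracted from an SDP whose value does not estimate the cost.

## 5 Systems without multiplicative noise

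In this section $A_1=B_1=0$. For $S\in\mathcal S^{n+m}$, let $S_{11}$ be its leading $n\times n$ block, and put $\mathcal D(S)=[A\ \ B]\,S\,[A\ \ B]^\top$. The next program uses one Lyapunov matrix for both stability and cost, a standard device in multiobjective design (Scherer, Gahinet & Chilali, 1997).

**Problem 2.** SDP with variable $S\in\mathcal S^{n+m}$:
$$\check J(W)=\inf\{\operatorname{Tr}(WS):\ S\succeq0,\ \ \mathcal D(S)\preceq S_{11},\ \ \Xi+\alpha\mathcal D(S)\preceq S_{11}\}.$$

**Theorem 2.** Let Assumption 1 hold and let $A_1=B_1=0$. Suppose that $(A,B)$ is stabilizable and that every eigenvalue of $A$ of modulus one is semisimple. Then there is $\kappa=\kappa(A,\alpha,\Xi)<\infty$ such that $J^*\le\check J\le\kappa J^*$ for all weights. In particular, an SDP model of size at most $3n+m+1$ has a finite ratio on all weights.

*Proof.* **Step 1: $J^*\le\check J$.** Take $L_0\in\mathcal L$ and put $S^0=\bar L_0\big(\sum_k\mathcal T_{L_0}^k(I)\big)\bar L_0^\top$. Then $S^0_{11}-\mathcal D(S^0)=I$. By adding an arbitrarily small multiple of $S^0$, we may assume that a feasible $S$ satisfies $\mathcal D(S)\prec S_{11}$.

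Put $L=S_{21}S_{11}^{-1}$. The Schur complement gives $\bar LS_{11}\bar L^\top\preceq S$, so $\mathcal T_L(S_{11})\preceq\mathcal D(S)$. The two constraints then imply $L\in\mathcal L$ and $X_L\preceq S_{11}$. Hence $J(L;W)\le\operatorname{Tr}(WS)$.

**Step 2: $\check J\le\kappa J^*$.** Let $L\in\mathcal L$ and $J=J(L;W)$. Constants $C$ now depend only on $A,\alpha,\Xi$. By (2),
$$\operatorname{Tr}Q\le CJ,\qquad |W^{1/2}\bar LD_0^k|^2\le CJ\quad(0\le k<n). \tag{18}$$

Let $\Pi$ be the spectral projector of $A$ for its eigenvalues of modulus greater than one. By semisimplicity, the restriction of $A$ to $\ker\Pi$ is similar to a contraction. So there is a fixed $Y_0\succeq0$ with range $\ker\Pi$ and $AY_0A^\top\preceq Y_0$.

Put $d(\lambda)=\det(I-\lambda D_0)$ and $d_+(\lambda)=\det(I-\lambda A\Pi)$. All roots of $d_+$ lie in the open unit disc. The polynomial $d$ belongs to the compact set of real polynomials $\prod_{i=1}^n(1-\lambda\lambda_i)$ with $|\lambda_i|\le1$. Every member of this set is coprime to $d_+$, and inversion modulo $d_+$ is continuous. Hence there are real polynomials $\pi_1,\pi_2$, of degree at most $n$ and with coefficients bounded by $C$, such that $\pi_1d+\pi_2d_+=1$.

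Define
$$Z(\lambda)=\pi_1d\,\bar L(I-\lambda D_0)^{-1}\Pi+\pi_2d_+\operatorname{col}(I_n,0)(I-\lambda A)^{-1}\Pi .$$
This is a matrix polynomial $\sum_kZ_k\lambda^k$ of degree less than $2n$, and $[I-\lambda A\ \ {-\lambda B}]\,Z(\lambda)=\Pi$. So the columns of the $Z_k$ are state-input trajectories that start at the columns of $\Pi$ and vanish after finitely many steps.

The coefficients of $d(\lambda)\bar L(I-\lambda D_0)^{-1}$ are bounded scalar combinations of $\bar LD_0^k$ with $k<n$. The second term of $Z$ has bounded coefficients and a zero input block. By (18), $\sum_k|W^{1/2}Z_k|^2\le CJ$.

Now set $S=\sum_kZ_kZ_k^\top+(Y_0\oplus0)$. Then $\operatorname{Tr}(WS)\le CJ$, and
$$S_{11}-\mathcal D(S)=\Pi\Pi^\top+Y_0-AY_0A^\top\succeq0,$$
$$S_{11}-\alpha\mathcal D(S)\succeq(1-\alpha)S_{11}\succeq(1-\alpha)(\Pi\Pi^\top+Y_0)\succ0 .$$
A fixed multiple of $S$ is therefore feasible, and $\check J(W)\le CJ(L;W)$. Take the infimum over $L\in\mathcal L$. The statement about SDP models follows from Remark 1. ∎

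**Remark 6.** The matrix $A$ of system (4) has a simple eigenvalue at one, and all its other eigenvalues are zero. The pair $(A,B)$ is stabilized by $c=-\xi$. So Theorem 2 applies to (4) once the terms containing $v_k$ are removed. Restoring this one scalar noise takes the best ratio of an SDP model from finite to infinite.

## 6 Conclusions

The SDP approach to discounted stochastic LQR over stabilizing static gains is exact when the discount factor is close to one relative to the conditioning of the weights. This restriction cannot be removed by enlarging the program. For one fixed system with a scalar multiplicative noise, every SDP of a given size that is affine in the weights loses a fixed power of their condition number. Without multiplicative noise, a finite ratio is available for each stabilizable system with semisimple unit-modulus eigenvalues.

Three questions remain open: the optimal exponent of $\chi$, the optimal dependence on the size $s$, and the noise-free case with Jordan blocks on the unit circle.
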